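# An efficiency bound and an optimal pivot for local confidence sets in monotone exponential family regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several asymptotic pivots give confidence sets for a monotone regression function at a point: likelihood ratio, residual sum of squares, $L_2$, score and block-size statistics. Each decides on a hypothesized value using only the observations at which the isotonic fit lies between that value and the estimate. We call any procedure with this property *local*. For one-parameter exponential family responses, at a point where the derivative is positive, we find the exact asymptotic minimax value of the normalized expected length among all asymptotically valid local confidence sets. One explicit, tuning-free pivot, built from the Airy function, attains it at every confidence level. Its confidence set need not be an interval, and length means Lebesgue measure. The existing pivots are strictly inefficient at every level, with a minor proviso for one score statistic. As the level tends to one, the likelihood ratio method needs at least 2.12 times as many observations to match the optimal length, and the $L_2$ method at least 1.60 times as many.

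*Key words and phrases:* Airy function, asymptotic efficiency, competing statistics, expected length, greatest convex minorant

## 1 Introduction and Background

Where a monotone regression function has a positive derivative, the isotonic estimator converges at rate $n^{1/3}$, and the scale of its limit law involves that derivative. Banerjee and Wellner (2001) found, for current status data, that the likelihood ratio statistic has a limit free of such nuisance parameters. Banerjee (2007) and Groeneboom and Jongbloed (2015) extended this to other models. For exponential family regression, Banerjee (2006) showed that residual sum of squares, $L_2$ and score statistics are pivotal too. Deng, Han and Zhang (2021) obtained a further pivot by standardizing the estimator with the size of its block.

Unlike their parametric counterparts, these statistics are not all asymptotically equivalent. The simulations of Banerjee (2006) slightly favour the $L_2$ statistic, and that paper leaves the question of optimality open. Bounds on length are known when coverage is required uniformly over a shape-restricted class (Dümbgen (2003), Cai, Low and Xia (2013), Armstrong and Kolesár (2018)). That requirement is stronger than the pointwise coverage for which the pivots are calibrated, so those bounds do not apply to them.

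We determine the best procedure in a class containing all these pivots. They use the same random window of observations, and the data in that window have an explicit limiting likelihood. It is the likelihood of a normal linear regression, multiplied by two Airy factors that account for how the window was selected. From it we obtain both a lower bound and a statistic that attains the bound.

Several ideas are borrowed. Expected length as integrated acceptance probability is due to Pratt (1961). Integrating a likelihood over a group goes back to Stein and to Wijsman (1967). The lower bound uses Hunt–Stein averaging and Le Cam's limits of experiments (see Lehmann and Romano (2005)). The Airy formula is Groeneboom's (1989).

### 1.1 The regression model and its isotonic fits

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. The density of $X$ is continuous at $x_0$, with value $p>0$ there. Given $X=x$, the response has density
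$$\exp[\psi(x)T(y)-B(\psi(x))]\,h(y),$$
from a full rank family with open parameter interval $\Theta$. The regression function $\mu=B'\circ\psi$ takes values in $\mathcal M=B'(\Theta)$. Write $H=(B')^{-1}$ and $\sigma^2(\eta)=B''(H(\eta))$.

Let $\mathcal F$ be the class of nondecreasing $\mu:\mathbb R\to\mathcal M$ such that $\sigma\circ\mu$ is bounded and $\mu'(x_0)$ exists and is positive. The natural unit of length is
$$a_n=a_n(\mu)=\left(\frac{\sigma^2(\mu(x_0))\,\mu'(x_0)}{np}\right)^{1/3}.$$

Order the sample by the covariate. Let $T_i$ be the $i$th value of $T(Y)$, and let $i_0$ be the number of covariates not exceeding $x_0$. We ignore the event $i_0\in\{0,n\}$, which almost surely occurs only finitely often. Let $\hat\mu_1\le\dots\le\hat\mu_n$ be the isotonic regression of the $T_i$, and put $\hat\mu(x_0)=\hat\mu_{i_0}$.

The fit $\hat\mu^\eta$ under the hypothesis $\mu(x_0)=\eta$ is obtained by isotonizing separately on $i\le i_0$ and $i>i_0$, and truncating the two fits at $\eta$ from above and below respectively. Applying $H$ to the fits gives the maximum likelihood estimators of $\psi$ (Banerjee (2006)).

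### 1.2 Competing statistics and local confidence sets

The **window** of a hypothesized value $\eta$ is
$$\mathcal W_n(\eta)=\{i:\ \eta\wedge\hat\mu(x_0)\le\hat\mu_i\le\eta\vee\hat\mu(x_0)\}.$$
It is a union of consecutive blocks of $\hat\mu$. The separate fits differ from $\hat\mu$ only in the block containing $i_0$, and truncation affects only indices in the window. So $\hat\mu$ and $\hat\mu^\eta$ agree outside the window, and inside it both can be computed from the responses there.

The fitted values are block averages, except where $\hat\mu^\eta=\eta$. The statistics of Banerjee (2006) can therefore be written as sums over the window:
$$\begin{aligned}
RSS&=\sum[(\hat\mu_i-\eta)^2-(\hat\mu_i^\eta-\eta)^2],&
2\log\lambda_n&=2\sum[\mathrm{KL}(\hat\mu_i,\eta)-\mathrm{KL}(\hat\mu_i^\eta,\eta)],\\
S_{n,1}&=\sum(H(\hat\mu_i^\eta)-H(\eta))(\hat\mu_i^\eta-\hat\mu_i),&
S_{n,2}&=\sum(H(\hat\mu_i)-H(\eta))(\hat\mu_i-\hat\mu_i^\eta),\\
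L_2&=\sum(\hat\mu_i-\hat\mu_i^\eta)^2.
\end{aligned}\tag{1}$$
Here KL is the Kullback–Leibler divergence in the mean parametrization. Both $RSS$ and $L_2$ are divided by $\sigma^2(\eta)$ before use. The block-size pivot is $|\hat\mu(x_0)-\eta|/\sigma(\hat\mu(x_0))$ times the square root of the size of the block containing $i_0$.

**Local confidence sets:** A sequence $C=(C_n)$ of jointly measurable random subsets of $\mathcal M$ is *local* if, for each $\eta$, the event $\{\eta\in C_n\}$ is determined by the covariates, the set $\mathcal W_n(\eta)$ and the responses in it. The rule may depend on $n$, $\eta$, the family and the design density in any way. No continuity or invariance is required.

We say that $C$ has *level* $1-\alpha$ if $\liminf_nP_\mu(\mu(x_0)\in C_n)\ge1-\alpha$ for each $\mu\in\mathcal F$. With $|\cdot|$ denoting Lebesgue measure, its asymptotic expected length is
$$\mathcal R(C,\mu)=\lim_{K\to\infty}\limsup_{n\to\infty}E_\mu\min\{K,\ |C_n|/a_n(\mu)\}.$$

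Locality expresses a refusal to exploit smoothness beyond the window. For normal responses, a test is local exactly when its decision is unchanged by adding to the responses a nondecreasing sequence that vanishes on the window. Indeed, such additions preserve the window, and any sequence vanishing there is a difference of two of them.

Some restriction of this kind is necessary. An average of $K\sigma^2/a_n^2$ responses on each side of $x_0$, with $\sigma$ and $a_n$ estimated consistently, gives a valid normal interval with $\mathcal R$ proportional to $K^{-1/2}$. Unrestricted procedures therefore have no positive lower bound.

### 1.3 The limit process and the likelihood of its window

For $\theta\in\mathbb R$ and $b>0$, let $P_{\theta,b}$ be the law of
$$V(t)=W(t)+\theta t+bt^2/2,\qquad t\in\mathbb R,$$
where $W$ is two-sided standard Brownian motion. A true hypothesis corresponds to $\theta=0$.

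Let $v$ be a path of this process, or a piecewise linear path on a compact interval around $0$. Let $g$ be the left slope of its greatest convex minorant (GCM). Let $g^0$ be the slope of the separate GCMs on the two half-lines, truncated at $0$ from above on the left and from below on the right. Put $c=g(0)$ and
$$L=\min\operatorname{argmin}_t\{v(t)-(c\wedge0)t\},\qquad R=\max\operatorname{argmin}_t\{v(t)-(c\vee0)t\},$$
$$S_0=v(R)-v(L),\qquad S_1=\int_L^Rt\,dv(t),\qquad z(v)=(L,R,c,S_0,S_1).$$
The interval $[L,R]$ is the window. Let $\mathcal W$ be the $\sigma$-field generated by $L$, $R$ and the path on $[L,R]$.

**The boundary function:** Let
$$\pi_b(d,x)=P\{d+W(s)+xs+bs^2/2>0\text{ for all }s>0\}.$$
This function is continuous and positive for $d>0$. We use the following results of Groeneboom (1989), rescaled; see also Groeneboom, Lalley and Temme (2015). As $d\downarrow0$,
$$\frac{\pi_b(d,x)}d\to\gamma_b(x)=b^{1/3}G(x/b^{1/3}),\qquad
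G(x)=\frac{2^{2/3}e^{x^3/6}}{2\pi}\int_{\mathbb R}\frac{e^{-ixu}}{\mathrm{Ai}(2^{1/3}iu)}\,du.\tag{2}$$
The function $G$ is positive, continuous and nondecreasing, and
$$G(x)\le C(1+x_+),\qquad \log G(x)=-(-x)_+^3/6+O(1+|x|).\tag{3}$$
By monotonicity, the convergence in (2) is locally uniform in $x$. Under $P_{0,1}$, both $c$ and the minimizer of $V$ have density $G(x)G(-x)/2$.

**The new functional:** For $z=(L,R,c,S_0,S_1)$ with $L<R$, define
$$\mathcal L(\theta,b)=\exp\Big\{\theta S_0+bS_1-\frac12\int_L^R(\theta+bt)^2dt\Big\}\,
\gamma_b\big((c\wedge0)-\theta-bL\big)\,\gamma_b\big(\theta+bR-(c\vee0)\big),$$
and
$$\Lambda(z)=\frac{\Lambda_1}{\Lambda_0},\qquad
\Lambda_1=\int_0^\infty\!\!\int_{\mathbb R}\mathcal L(yb^{1/3},b)\,dy\,\frac{db}b,\qquad
\Lambda_0=\int_0^\infty\mathcal L(0,b)\,\frac{db}b.\tag{4}$$
We also write $\Lambda$ for $\Lambda(z(V))$.

A functional is *scale invariant* if it is unchanged by $v(t)\mapsto s^{-1/2}v(st)$ for all $s>0$. This map takes $P_{y,1}$ to $P_{yb^{1/3},b}$, where $b=s^{3/2}$. The following lemmas are proved in the Appendix.

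**Lemma 1** *On $\mathcal W$, the laws $P_{\theta,b}$ have densities $\mathcal L(\theta,b)$ with respect to a common measure $m$.*

**Lemma 2** *The function $\Lambda$ is finite, positive, continuous, scale invariant and real analytic in $S_1$. For every scale invariant $\mathcal W$-measurable $\phi\ge0$,*
$$\int_{\mathbb R}E_{y,1}\phi\,dy=E_{0,1}[\phi\Lambda].\tag{5}$$

**Lemma 3** *Let $z=z(v)$ for a path $v$ as above.*

*(a) There are absolute constants $\epsilon,C_0>0$ such that $\log\Lambda(z)\ge\epsilon c^2(R-L)$ whenever $c^2(R-L)\ge C_0$.*

*(b) If $c\ne0$, then $\Lambda\to\infty$ as $S_1\to-\infty$ with the other coordinates of $z$ fixed.*

**Lemma 4** *Under each $P_{\theta,b}$, the law of $\Lambda$ has no atoms. If an event $\mathcal A$ of positive probability is determined by $(g,g^0)$, then $\mathcal A\cap\{\Lambda>q\}$ has positive probability for every $q$.*

## 2 The efficiency bound and methodological implications

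For $0<\alpha<1$, choose $q_\alpha$ with $P_{0,1}(\Lambda\le q_\alpha)=1-\alpha$, and set
$$\ell^*(\alpha)=E_{0,1}\big[\Lambda\,1\{\Lambda\le q_\alpha\}\big]\in(0,\infty).$$

Let $\hat\sigma=\sigma(\hat\mu(x_0))$, with $\hat\sigma=1$ if $\hat\mu(x_0)\notin\mathcal M$. When $\mathcal W_n(\eta)=\{i_1,\dots,i_2\}$, define $\Lambda_n(\eta)$ to be the value of (4) at
$$L=i_1-1-i_0,\qquad R=i_2-i_0,\qquad c=\frac{\hat\mu(x_0)-\eta}{\hat\sigma},$$
$$S_0=\sum_{i=i_1}^{i_2}\frac{T_i-\eta}{\hat\sigma},\qquad S_1=\sum_{i=i_1}^{i_2}\Big(i-i_0-\frac12\Big)\frac{T_i-\eta}{\hat\sigma}.$$

**Theorem 1** *Consider the model of Section 1.1, and let $0<\alpha<1$.*

*(a) Every local confidence set $C$ of level $1-\alpha$ satisfies*
$$\sup_{\mu\in\mathcal F}\mathcal R(C,\mu)\ge\ell^*(\alpha).$$

*(b) For every $\mu\in\mathcal F$, the statistic $\Lambda_n(\mu(x_0))$ converges in distribution to the law of $\Lambda$ under $P_{0,1}$. The local confidence set $C_n^*=\{\eta\in\mathcal M:\Lambda_n(\eta)\le q_\alpha\}$ satisfies*
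$$P_\mu(\mu(x_0)\in C_n^*)\to1-\alpha\qquad\text{and}\qquad\mathcal R(C^*,\mu)=\ell^*(\alpha).$$

**Methodological consequences:** One statistic is optimal at all levels, and one table of quantiles serves all families and designs. Computing it takes the isotonic fit, two sums over the window and the integrals in (4). Neither the derivative nor the design density is estimated. A procedure tailored to one regression function may beat $\ell^*(\alpha)$ there. A valid local procedure whose normalized length is the same for all $\mu$ cannot.

### 2.1 Other shape constraints

Decreasing functions are handled by reversing the covariate.

Suppose instead that $\mu$ is unimodal and continuous at a mode $M>x_0$, with the other conditions of $\mathcal F$ in force. Given a consistent estimator $\hat M$, compute $\Lambda_n$ from the observations with $X_i\le\hat M$. Part (b) of Theorem 1 remains true.

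Its proof uses global monotonicity only to bound the cumulative sums from below, in Fact 1 of Section 5. Choose $\delta>0$ with $\mu(M+\delta)>\mu(x_0)$. On $(-\infty,M+\delta]$, the function $\mu\wedge\mu(M+\delta)$ is nondecreasing, lies below $\mu$, and equals $\mu$ up to a point beyond $x_0$. It supplies the same bound. The decreasing branch and U-shaped functions follow by symmetry. We claim part (a) only for the monotone model.

## 3 Comparison with the existing pivots

The limits of the statistics in (1) are
$$\mathbb D=\int\{g^2-(g^0)^2\},\quad \mathbb T=\int(g-g^0)^2,\quad \mathbb M_1=\int g^0(g^0-g),\quad \mathbb M_2=\int g(g-g^0).$$

Call a confidence set *fit-based of level $1-\alpha$* if there is a scale invariant event $\mathcal A$, determined by the window and by $(g,g^0)$ on it, such that $P_{0,1}(\mathcal A)\ge1-\alpha$ and
$$P_\mu(\mu(x_0)-ya_n\in C_n)\to P_{y,1}(\mathcal A)\tag{6}$$
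for each $\mu\in\mathcal F$ and almost every $y$.

Lengths are proportional to $n^{-1/3}$, so efficiency in terms of sample size is
$$e(\alpha)=\{\ell^*(\alpha)/\mathcal R(C,\mu)\}^3.$$
Put
$$\kappa=\min_{b>0}(1+b+b^2+b^{-1})=3.6107\ldots$$

**Theorem 2** *Let $\mu\in\mathcal F$.*

*(a) For every $\alpha\in(0,1)$, each fit-based confidence set of level $1-\alpha$ has $\mathcal R(C,\mu)>\ell^*(\alpha)$. This covers the sets obtained from the statistics in (1) and from the block-size pivot, calibrated by their limit laws. For $S_{n,1}$, whose limit can equal zero, we require the lower critical value to be negative.*

*(b) As $\alpha\to0$,*
$$\ell^*(\alpha)\sim2\left(\frac{6\log(1/\alpha)}{\kappa}\right)^{1/3}.$$

*(c) For the likelihood ratio and $RSS$ sets,*
$$\limsup_{\alpha\to0}e(\alpha)\le\frac1{(2^{2/3}-1)\kappa}<0.472.$$
*For the $L_2$ set, $\limsup_{\alpha\to0}e(\alpha)\le9/(4\kappa)<0.624$. For the symmetric interval based on the limit law of $\hat\mu(x_0)$, with the true $a_n$ supplied, $e(\alpha)\to1/\kappa<0.277$.*

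## 4 Concluding discussion

None of the existing pivots makes full use of its own window. The fits discard the area between the cumulative sum diagram and its minorant. That area carries information about the derivative, and it enters $\Lambda$ through $S_1$.

Theorem 1 and Theorem 2(a) hold at every fixed level, but the numerical efficiencies are limits in which $n\to\infty$ first and then $\alpha\to0$. We have not tabulated $q_\alpha$ or evaluated the gain at the 95% level. The set $C_n^*$ need not be connected, and we do not know whether intervals can attain the bound at a fixed level. Points where the derivative vanishes are not treated.

## 5 Proofs of Theorems 1 and 2

Choose integers $r=r_n\sim(np)^{2/3}$ such that each power of $2$ eventually divides $r_n$. By Bernstein's inequality and the Borel–Cantelli lemma, almost surely
$$\sqrt r\,(X_{(i)}-x_0)-(i-i_0)/r\to0$$
uniformly for $|i-i_0|\le Kr$, for every $K$. We condition on a covariate sequence with this property whenever convenient.

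Given $\eta_n\to\eta_0\in\mathcal M$, let $V_n$ be the piecewise linear path with $V_n(0)=0$ and slope $\sqrt r\,(T_i-\eta_n)/\sigma(\eta_0)$ on the cell $((i-1-i_0)/r,(i-i_0)/r]$. Set $V_n=\infty$ outside the range of the data. The window of $V_n$ consists of the cells indexed by $\mathcal W_n(\eta_n)$.

We consider nondecreasing regression functions $\mu_n$, with uniformly bounded variances, for which
$$\sqrt r\,\frac{\mu_n(X_{(i)})-\eta_n}{\sigma(\eta_0)}-\theta-b\,\frac{i-i_0}r\to0\tag{7}$$
uniformly for $|i-i_0|\le Kr$, for every $K$. Two facts, proved in the Appendix, will be used.

**Fact 1.** Under (7), $V_n$ converges in distribution, locally uniformly, to $V\sim P_{\theta,b}$. Every subsequence has a further subsequence with an almost surely convergent representation on which the following hold.

1. The endpoints of the segment of the GCM with slope $c$ converge, and their limits are distinct.
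2. If $u_n\to u$ and $V(t)+ut$ has a unique minimizer, then $z(V_n+u_nt)\to z(V+ut)$. The corresponding slopes $g$ and $g^0$ converge almost everywhere.

**Fact 2.** Fix $\eta_n=\eta$. Consider sequences satisfying (7), indexed by a set of pairs $(\theta,b)$ that contains $(0,1)$. Let $C$ be local. Every subsequence has a further subsequence, and a $\mathcal W$-measurable $\phi$ with values in $[0,1]$, such that the probability of $\{\eta\in C_n\}$ under the sequence indexed by $(\theta,b)$ tends to $E_{\theta,b}\phi$, for all these pairs.

**Proof of Theorem 1(a):** Write $q=q_\alpha$ and $\bar{\mathcal R}=\sup_\mu\mathcal R(C,\mu)$. Fix $K,Q>1$ and a nondegenerate compact interval $I\subset\mathcal M$. Let $\nu$ be the probability measure on $[1/Q,Q]$ proportional to $db/b$.

For small $\delta>0$, the functions
$$\mu_{\eta,b}(x)=\eta+b\,\sigma(\eta)\,\delta\tanh((x-x_0)/\delta),$$
with $\eta$ in a neighbourhood of $I$ and $b\in[1/Q,Q]$, take values in a common compact subset of $\mathcal M$. They belong to $\mathcal F$, and their units of length are $a_n(\eta,b)=\sigma(\eta)b^{1/3}(np)^{-1/3}$. Denote their sampling laws by $P^{\eta,b}$. Fatou's lemma for bounded functions gives
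$$\bar{\mathcal R}+q\alpha\ge\limsup_n\frac1{|I|}\int_I\!\int\Big[E^{\eta,b}\min\Big\{3K,\frac{|C_n|}{a_n(\eta,b)}\Big\}+qP^{\eta,b}(\eta\notin C_n)\Big]\nu(db)\,d\eta.$$

The minimum is at least
$$a_n(\eta,b)^{-1}\int1\{\eta'\in C_n,\ |\eta'-\eta|\le\tfrac32Ka_n(\eta,b)\}\,d\eta'.$$
Interchange the integrals over $\eta$ and $\eta'$, and put $\eta=\eta'+ya_n(\eta',b)$ with $|y|\le K$. The ratio $a_n(\eta,b)/a_n(\eta',b)$ tends to one uniformly, and the ends of $I$ contribute $o(1)$. Hence
$$\bar{\mathcal R}+q\alpha\ge\limsup_n\frac1{|I|}\int_I\rho_n(\eta')\,d\eta',\tag{8}$$
where
$$\rho_n(\eta')=\int\Big[\int_{-K}^KP^{\eta'+ya_n(\eta',b),\,b}(\eta'\in C_n)\,dy+qP^{\eta',b}(\eta'\notin C_n)\Big]\nu(db).$$

Fix $\eta'$ and condition on the covariates. The sequence indexed by $(y,b)$ satisfies (7) with $\theta=yb^{1/3}$. By Fact 2, bounded convergence and Lemma 1, every limit point of $\rho_n(\eta')$ has the form
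$$\int[\phi N_1+q(1-\phi)N_0]\,dm,$$
where
$$N_1=\int\!\!\int_{-K}^K\mathcal L(yb^{1/3},b)\,dy\,\nu(db),\qquad N_0=\int\mathcal L(0,b)\,\nu(db).$$
Such a limit point is at least
$$\int\min(N_1,qN_0)\,dm=\int E_{0,b}\min(N_1/N_0,q)\,\nu(db).\tag{9}$$
This bound depends on neither $\eta'$ nor the covariates. By Fatou's lemma it also bounds (8) from below.

Write $b=Q^u$, so that $u$ is uniform on $(-1,1)$. By scaling, $N_1/N_0$ under $P_{0,b}$ has the law, under $P_{0,1}$, of the ratio (4) with its integrals restricted to $|y|\le K$ and to slopes in $[Q^{-1-u},Q^{1-u}]$. This restricted ratio tends to $\Lambda$ as $K,Q\to\infty$. So (9) tends to
$$E_{0,1}\min(\Lambda,q)=\ell^*(\alpha)+q\alpha,$$
and $\bar{\mathcal R}\ge\ell^*(\alpha)$. □

**Proof of Theorem 1(b):** Take $\eta_n=\mu(x_0)$ and $\sigma_0=\sigma(\mu(x_0))$. Then (7) holds with $\theta=0$ and $b=\mu'(x_0)/\sigma_0$. Work on a representation from Fact 1, where $\hat\sigma\to\sigma_0$. Scale invariance gives
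$$\Lambda_n(\mu(x_0)-ya_n)=\Lambda\Big(z\Big(\frac{\sigma_0}{\hat\sigma}(V_n+yu_nt)\Big)\Big),\qquad u_n=\frac{\sqrt r\,a_n}{\sigma_0}\to b^{1/3}.$$
This converges to $\Lambda(z(V+yb^{1/3}t))$ for all but countably many $y$, and almost surely for $y=0$. With Lemmas 2 and 4, the case $y=0$ gives the limit law and the coverage.

By Lemma 4 and Fubini's theorem, almost surely the acceptance indicators converge for almost every $y$. By Lemma 3(a), acceptance forces $c^2(R-L)$ to be bounded by a constant depending only on $q_\alpha$. The window always contains the segment of the GCM with slope $c$, whose length does not depend on $y$ and has a positive limit. Thus $|c|$, and hence $|y|$, is bounded over all accepted values, uniformly in large $n$. Bounded convergence yields
$$|C_n^*|/a_n\to_d\big|\{y:\Lambda(z(V+yb^{1/3}t))\le q_\alpha\}\big|.$$
By scaling and (5), the limit has mean $\int P_{y,1}(\Lambda\le q_\alpha)\,dy=\ell^*(\alpha)$. □

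**Proof of Theorem 2(a):** We have
$$E_\mu\min\{2K,|C_n|/a_n\}\ge\int_{-K}^KP_\mu(\mu(x_0)-ya_n\in C_n)\,dy.$$
So (6) and (5) give
$$\mathcal R(C,\mu)\ge\int P_{y,1}(\mathcal A)\,dy=E_{0,1}[\Lambda1_{\mathcal A}].\tag{10}$$
Since $P_{0,1}(\mathcal A)\ge1-\alpha$,
$$E_{0,1}[\Lambda1_{\mathcal A}]-\ell^*(\alpha)\ge E_{0,1}\big[(\Lambda-q_\alpha)(1_{\mathcal A}-1_{\{\Lambda\le q_\alpha\}})\big]\ge E_{0,1}[(\Lambda-q_\alpha)_+1_{\mathcal A}].$$
The last quantity is positive by Lemma 4.

It remains to check (6) for the named statistics. On the window, both slopes are bounded by $|c|$. Fact 1, Taylor expansion in (1) and bounded convergence show that, at $\eta=\mu(x_0)-ya_n$, the statistics converge to $\mathbb D,\mathbb T,\mathbb M_1,\mathbb M_2$ evaluated at $V+yb^{1/3}t$. The block-size pivot converges to $|c|$ times the square root of the length of the segment with slope $c$. All these limits are scale invariant.

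Add $ut$ to a fixed path, and let $u$ move in either direction away from the value at which $c=0$. Then $\mathbb T$ and the block-size limit increase strictly. The quantity $-\mathbb M_1$ is nondecreasing, and strictly increasing once positive. Also $\mathbb D=\mathbb T-2\mathbb M_1$ and $\mathbb M_2=\mathbb T-\mathbb M_1$.

Each limit therefore takes any nonzero value for at most two values of $u$. By Fubini's theorem, a nonzero critical value has probability zero for almost every $y$. Only $\mathbb M_1$ can have a zero critical value, and an upper critical value of zero imposes no restriction because $S_{n,1}\le0$. This proves (6). □

**Proof of Theorem 2(b):** We first show that
$$|y|^{-3}\log\Lambda\to\kappa/6\quad\text{in }P_{y,1}\text{-probability as }|y|\to\infty.\tag{11}$$
By reflection take $y>0$. By scaling, we may use the path $W(t)+k(t+t^2/2)$ with $k=y^{3/2}$. In probability,
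$$(L,R,c/k,S_0/k,S_1/k)\to(-1,0,1,1/2,-1/6).$$
By (3), $k^{-2}\log\mathcal L(k\theta,kb)$ converges, locally uniformly on $\mathbb R\times(0,\infty)$, to
$$\Phi(\theta,b)=\frac16-\frac12\int_{-1}^0(1+t-\theta-bt)^2dt-\frac{(\theta-b)_+^3+(1-\theta)_+^3}{6b}.$$

The maximum of $\Phi$ is $\Phi(1,1)=1/6$. This gives a lower bound for $\Lambda_1$, and (14) in the Appendix gives the matching upper bound. So $k^{-2}\log\Lambda_1\to1/6$.

Next, $\Phi(0,b)=1/6-(1+b+b^2+b^{-1})/6$. For small fixed $\delta$, slopes above $k/\delta$ contribute negligibly to $\Lambda_0$ because of the normal factor. Slopes below $\delta k$ do so because the right boundary factor is at most $b^{1/3}\exp\{-k^2/(100\delta)\}$ there. Hence $k^{-2}\log\Lambda_0\to(1-\kappa)/6$, which proves (11).

Let
$$U(q)=E_{0,1}[\Lambda1\{\Lambda\le q\}]=\int P_{y,1}(\Lambda\le q)\,dy.$$
Under $P_{y,1}$, both $c-y$ and $y+\operatorname{argmin}V$ have density $G(x)G(-x)/2$. Since $R-L\ge|\operatorname{argmin}V|$, the probability $P_{y,1}(c^2(R-L)<|y|^3/8)$ is integrable in $y$. By Lemma 3(a), for a large constant $C$, the range $|y|^3>C\log q$ contributes $o(1)$ to $U(q)$. On the remaining range, (11) and bounded convergence give
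$$U(q)\sim2(6\log q/\kappa)^{1/3}.$$

Finally, $P_{0,1}(\Lambda>q)=\int_{(q,\infty)}x^{-1}\,dU(x)$. For any $\delta>0$ this lies between
$$q^{-1-\delta}\{U(q^{1+\delta})-U(q)\}\qquad\text{and}\qquad\sum_{j\ge0}\frac{U(2^{j+1}q)}{2^jq}.$$
Thus $\log q_\alpha\sim\log(1/\alpha)$. As $\ell^*(\alpha)=U(q_\alpha)$, the claim follows. □

**Proof of Theorem 2(c):** Let $\mathbb S$ be $\mathbb D$ or $\mathbb T$. Let $f$ be bounded with compact support, and let $s_f$ be the value of $\mathbb S$ at the path $v_f(t)=t^2/2+\int_0^tf$.

The integrands defining $\mathbb S$ are nonnegative. Convergence of slopes and Fatou's lemma give $\mathbb S(W+kv_f)\ge k^2(s_f-o_p(1))$ as $k\to\infty$. The law of $\mathbb S$ under $P_{0,k}$ does not depend on $k$. So the Cameron–Martin formula gives, for each $\delta>0$,
$$P_{0,1}\big(\mathbb S>k^2(s_f-\delta)\big)\ge\exp\Big\{-\frac{k^2}2\Big(\int f^2+o(1)\Big)\Big\}.$$
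The critical value of $\mathbb S$ is therefore at least $(2\omega+o(1))\log(1/\alpha)$, where $\omega=s_f/\int f^2$.

Under $P_{y,1}$, the scaling used for (11) gives $\mathbb S\le\int_L^Rg^2=(1/3+o_p(1))|y|^3$. By (10),
$$\mathcal R(C,\mu)\ge(2+o(1))\,(6\omega\log(1/\alpha))^{1/3}.$$
Together with part (b), this gives $\limsup e(\alpha)\le1/(\omega\kappa)$.

For $\mathbb T$, take $f(t)=1-t$ on $(-1/2,1]$ and zero elsewhere. Then $s_f=1/2$ and $\int f^2=9/8$, so $\omega=4/9$.

For $\mathbb D$, put $\lambda=(2^{2/3}-1)^{-1}$ and $a=(\lambda-1)/2$. These satisfy $3a^2(1+\lambda)=1$. Take
$$f(t)=\lambda\ \text{ on }(-a,0],\qquad f(t)=\frac{\lambda(1-t)}{1+\lambda}\ \text{ on }(0,1],$$
and zero elsewhere. The function $t+f(t)$ exceeds $1$ on the first interval, is at most $1$ on the second, and has average $1$ over their union. So $g=1$ on $(-a,1]$, while $g^0=0$ on $(-a,0]$ and $g^0=t+f$ on $(0,1]$. Thus $g-g^0=f/\lambda$, and
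$$s_f=\int(t+f)(g-g^0)=-\frac{a^2}2+\frac1{6(1+\lambda)}+\frac1\lambda\int f^2=\frac1\lambda\int f^2.$$
Hence $\omega=2^{2/3}-1$.

The interval based on the limit law of $\hat\mu(x_0)$ has normalized half-length equal to the upper $\alpha/2$ quantile of the density $G(x)G(-x)/2$. By (3), this quantile is asymptotic to $(6\log(1/\alpha))^{1/3}$. □

## 6 Appendix

**Regular paths:** Almost surely $V(t)/|t|\to\infty$ and $V$ has a unique minimizer. By the law of the iterated logarithm, any fixed point is almost surely not a point of contact with the GCM.

Also, almost surely no supporting line touches $V$ at three points. To see this, take three disjoint compact rational intervals, and a smooth compactly supported function that is $1$ on the middle interval and $0$ on the other two. Up to an additive constant, $V$ is a normal multiple of this function plus an independent remainder. Given the remainder, at most one multiple allows a supporting line with a contact in each interval.

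Consequently $c\ne0$, and the supporting line of slope $c$ touches $V$ at exactly two points, one on each side of $0$.

**Proof of Lemma 1:** For $\delta=2^{-j}$, let $J_\delta$ be the smallest interval with endpoints in $\delta\mathbb Z$ that contains $[L,R]$. Let $\mathcal G_\delta$ be generated by $J_\delta$ and the path on it.

Fix an interval $J=[s_-,s_+]$ with $s_-<0\le s_+$. Compute $(L_J,R_J,c_J)$ from the path restricted to $J$. Let $l_-$ and $l_+$ be the supporting lines of the restricted path with slopes $c_J\wedge0$ and $c_J\vee0$. We claim that
$$[L,R]\subset J\iff V>l_-\text{ on }(-\infty,s_-)\ \text{ and }\ V>l_+\text{ on }(s_+,\infty),\tag{12}$$
and that $(L,R,c)=(L_J,R_J,c_J)$ in this case.

If $[L,R]\subset J$, the full and restricted GCMs agree between the contact points $L$ and $R$. The strict inequalities then follow from the definitions of $L$ and $R$. Conversely, suppose the inequalities hold. Extend the restricted GCM from $[L_J,R_J]$ by $l_-$ and $l_+$. The result is a convex minorant of $V$, so the two GCMs agree on $[L_J,R_J]$, and the strict inequalities identify $L$ and $R$. The same argument applies to piecewise linear paths.

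It follows that $\mathcal W\subset\mathcal G_{\delta/2}\subset\mathcal G_\delta$. The increments outside $J$ are independent of the path in $J$. So (12) and the Cameron–Martin formula show that, on $\{J_\delta=J\}$, the density of $P_{\theta,b}$ on $\mathcal G_\delta$ is
$$\exp\Big\{\int_J(\theta+bt)\,dV-\frac12\int_J(\theta+bt)^2dt\Big\}\,
\pi_b\big(d_-,(c\wedge0)-\theta-bs_-\big)\,\pi_b\big(d_+,\theta+bs_+-(c\vee0)\big)\tag{13}$$
with respect to a measure free of the parameters. Here $d_\pm=V(s_\pm)-l_\pm(s_\pm)$, and both are almost surely positive.

Let $Z_\delta$ be the ratio of (13) at $(\theta,b)$ to its value at $(0,1)$. Under $P_{0,1}$ this is a reverse martingale of mean one, so it converges almost surely and in $L^1$. As $\delta\to0$, we have $J_\delta\downarrow[L,R]$ and $d_\pm\to0$. By (2), the limit is $Z=\mathcal L(\theta,b)/\mathcal L(0,1)$. Since $Z$ is $\mathcal W$-measurable, it is the likelihood ratio on $\mathcal W$. Take $dm=dP_{0,1}/\mathcal L(0,1)$. □

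**Proof of Lemma 2:** Put $\ell=R-L$, $A=S_1-S_0(L+R)/2$ and $\bar\theta=\theta+b(L+R)/2$. The exponent in $\mathcal L$ equals
$$\bar\theta S_0-\ell\bar\theta^2/2+bA-b^2\ell^3/24.$$
By (3), $\int G(-y)G(y+x)\,dy\le C(1+x_+)^3$. Using also the monotonicity of $G$,
$$\int\mathcal L(yb^{1/3},b)\,dy\le Cb^{2/3}(1+b^{2/3}\ell)^3\exp\Big\{\frac{S_0^2}{2\ell}+bA-\frac{b^2\ell^3}{24}\Big\}.\tag{14}$$
For $z$ in a compact set, $\mathcal L(yb^{1/3},b)$ is at most
$$b^{2/3}G(Cb^{2/3}-y)\,G(Cb^{2/3}+y)\,e^{C+Cb-b^2/C}.$$
This dominates both integrals in (4), which gives finiteness and continuity. It also shows that $\Lambda_0$ and $\Lambda_1$ are entire functions of $S_1$.

Rescaling the path by $s$ and replacing $(\theta,b)$ by $(s^{1/2}\theta,s^{3/2}b)$ multiplies $\mathcal L$ by $s$. Thus $\Lambda$ is scale invariant.

Let $w=1\{1\le R-L\le e^{2/3}\}$. For scale invariant $\phi$,
$$\int_0^\infty E_{yb^{1/3},b}[\phi w]\,\frac{db}b=E_{y,1}\Big[\phi\int_0^\infty1\{1\le b^{-2/3}(R-L)\le e^{2/3}\}\frac{db}b\Big]=E_{y,1}\phi.$$
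Integrating over $y$ gives $\int E_{y,1}\phi\,dy=\int\phi w\Lambda_1\,dm$. The same identity at $y=0$, applied to $\phi\Lambda$, gives $E_{0,1}[\phi\Lambda]=\int\phi\Lambda w\Lambda_0\,dm$. The two right sides are equal. □

**Proof of Lemma 3:** Reflection replaces $z$ by $(-R,-L,-c,-S_0,S_1)$ and $\theta$ by $-\theta$, and leaves $\Lambda$ unchanged. So we may assume $c>0$ and, by scaling, $R-L=1$.

The GCM touches the path at $L$ and $R$. Its slopes on the window lie in $[0,c]$ and equal $c$ on $(0,R]$. The path lies above the supporting lines of slopes $0$ and $c$. With $s=S_0/c$ and $d=|s-1/2|$, these properties give
$$0\le R\le s\le1,\qquad A\le\frac{S_0}2-\frac{S_0^2}{2c}=c\Big(\frac18-\frac{d^2}2\Big).\tag{15}$$
Write $\beta=b/c$. Put $\beta_0=5/2$ if $s\le3/4$, and $\beta_0=7/4$ otherwise.

*Slopes with $\beta\le\beta_0$.* Let $w=c^3/b$ and $\tau\in[1/200,1/100]$. By (3),
$$\log\frac{\mathcal L(\tau c,b)}{\mathcal L(0,b)}\ge w\tau\Big\{\beta\Big(\Delta-\frac\tau2\Big)-\frac{\tau^2}6+\frac{(1-\beta-\tau)_+^2}2\Big\}-C(1+w^{1/3}),$$
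where
$$\Delta=s+\beta(1/2-R)\ge\beta/2+s(1-\beta).$$
The three terms in braces come from the normal factor, the left boundary and the right boundary, in that order.

We have $\Delta\ge0$ for $\beta\le1/4$, and $\Delta\ge1/8$ for $1/4\le\beta\le\beta_0$. In both cases the braces exceed $1/40$. The range of $\tau$ corresponds to an interval of $y$ of length $w^{1/3}/200$. So there are absolute constants $\epsilon_1,w_0>0$ such that
$$\rho(b):=\frac{\int\mathcal L(yb^{1/3},b)\,dy}{\mathcal L(0,b)}\ge e^{\epsilon_1c^3/b}\quad\text{if }b\le\beta_0c\text{ and }c^3/b\ge w_0.\tag{16}$$
For large $c$, these slopes therefore contribute at most $e^{-2\epsilon_1c^2/5}\Lambda_1$ to $\Lambda_0$.

*Slopes with $\beta>\beta_0$.* Restrict the integral defining $\Lambda_1$ to $b\in[c-1,c]$ and $|\bar\theta-S_0|\le1$. There the arguments of the two boundary factors are $\pm(S_0-c/2)+O(1)$. Since $A\le c/8$, (3) gives
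$$\log\Lambda_1\ge S_0^2/2+cA-c^2/24-c^2d^3/6-O(c).$$
For $b\ge1$ we also have $\mathcal L(0,b)\le Cb^2\exp(S_0^2/2+bA-b^2/24)$. Hence, by (15),
$$\frac{\mathcal L(0,b)}{\Lambda_1}\le Cb^2e^{c^2k(\beta)+O(c)},\qquad k(\beta)=(\beta-1)\Big(\frac{2-\beta}{24}-\frac{d^2}2\Big)+\frac{d^3}6.$$

Note that $d^3/6\le d^2/12$. For $\beta\ge5/2$, this gives $k(\beta)\le-(\beta-1)(\beta-2)/24$. If $\beta_0<\beta<5/2$, then $d\ge1/4$ and
$$k(\beta)\le\frac1{128}-\frac{7d^2}{24}\le-\frac1{96}.$$
For large $c$, these slopes contribute at most $e^{-c^2/100}\Lambda_1$ to $\Lambda_0$. Adding the two contributions proves (a).

For (b), observe that $\rho(b)$ does not depend on $S_1$, and that $\rho(b)\to\infty$ as $b\to0$ by (16). The ratio $\Lambda$ is the average of $\rho$ under the probability measure proportional to $\mathcal L(0,b)\,db/b$. This measure depends on $S_1$ through the factor $e^{bS_1}$, so it concentrates at $0$ as $S_1\to-\infty$. □

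**Proof of Lemma 4:** Let $I\subset(-\infty,0)$ be a compact rational interval. Let $\chi\ge0$ be smooth, nonzero and supported in $I$. Write $V=V^\circ+\zeta\chi$, where the normal variable $\zeta=\int\chi'\,dW/\int\chi'^2$ is independent of $V^\circ$.

Let $E_I$ be the event that $c>0$, that $I$ lies inside the segment of the GCM with slope $c$, and that $V$ is strictly above the GCM on $I$. On $E_I$, increasing $\zeta$ leaves $g$, $L$, $R$ and $S_0$ unchanged. It also leaves $g^0$ unchanged, because $g^0=g\wedge0$ on the left half-line. It decreases $S_1$ at the rate $\int\chi$.

Given $V^\circ$, the values of $\zeta$ for which $E_I$ occurs therefore form either the empty set or a half-line unbounded above. On that half-line $(g,g^0)$ is constant. By Lemmas 2 and 3(b), $\Lambda$ is there a real analytic function of $\zeta$ that tends to infinity.

Thus $E_I\cap\{\Lambda=q\}$ is null. Moreover, $\mathcal A\cap E_I\cap\{\Lambda>q\}$ has positive probability whenever $\mathcal A\cap E_I$ does. The countably many events $E_I$ and their mirror images cover almost all paths. □

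**Proof of Fact 1:** Weak convergence follows from (7) and the invariance principle for triangular arrays, since fourth moments are bounded near $\eta_0$.

The mean of $V_n$ is convex and vanishes at $0$. So $EV_n(t)/|t|\ge bK/2-|\theta|-o(1)$ uniformly for $|t|\ge K$. The Hájek–Rényi inequality gives
$$P\Big(\sup_{|t|\ge K}\frac{|V_n(t)-EV_n(t)|}{|t|}>1\Big)\le\frac CK,$$
with the supremum taken over the range of the data. Hence $\sup\{|t|:V_n(t)\le M|t|\}$ is tight for each integer $M$. Include these variables in a Skorokhod representation along a subsequence.

On this representation, the contact points of supporting lines with bounded slopes stay bounded. The GCMs on the line and on the half-lines therefore converge locally uniformly, and their slopes converge at continuity points of the limits. In particular $c$ converges.

The endpoints of the segment with slope $c$ lie on opposite sides of $0$, and their limit points are contacts of the limiting supporting line. There is exactly one such contact on each side, so these endpoints converge. The remaining endpoint of the window is a minimizer of $V_n+u_nt$, and it converges when the limiting minimizer is unique. Convergence of $S_0$ is then immediate, and that of $S_1$ follows on integrating by parts. □

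**Proof of Fact 2:** Let $\phi_n=1\{\eta\in C_n\}$. Under the sequence indexed by $(0,1)$, pass to a subsequence along which $(V_n,\phi_n)\to_d(V,\tilde\phi)$.

Fix a dyadic $\delta$, and define $J_{n,\delta}$ from $V_n$ as in the proof of Lemma 1. For large $n$ its endpoints are cell boundaries. By (12) and locality, $\phi_n$ is a function of $J_{n,\delta}$ and the responses in it. Let $Z_{n,\delta}$ be the likelihood ratio of these data, for $(\theta,b)$ against $(0,1)$.

By (12), on $\{J_{n,\delta}=J\}$ this ratio is the likelihood ratio of the responses in $J$, multiplied by two ratios of non-crossing probabilities. Taylor expansion of $B$ shows that the logarithm of the first factor is
$$\int_J(\theta+(b-1)t)\,dV_n-\frac12\int_J\{(\theta+bt)^2-t^2\}\,dt+o_p(1).$$
For $d>0$, the weak convergence and growth bound in the proof of Fact 1 give, under the sequence indexed by $(\theta,b)$,
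$$P\{d+V_n(s_++s)-V_n(s_+)-as>0\text{ for all }s>0\}\to\pi_b(d,\theta+bs_+-a).$$
These probabilities are monotone in $d$ and $a$, and the limit is continuous. So the convergence is locally uniform. The left boundary is treated in the same way.

Almost surely $L$ and $R$ are not grid points and $d_\pm>0$. It follows that
$$(\phi_n,Z_{n,\delta})\to_d(\tilde\phi,Z_\delta).$$
Since $EZ_\delta=1$ and $EZ_{n,\delta}\le1$, the ratios are uniformly integrable and the singular parts have mass tending to zero. The acceptance probability under $(\theta,b)$ therefore tends to $E[\tilde\phi Z_\delta]$.

This limit does not depend on $\delta$, and $Z_\delta\to Z$ in $L^1$. So it equals $E[\tilde\phi Z]=E_{\theta,b}\phi$, where $\phi=E[\tilde\phi\mid\mathcal W]$. □
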